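\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\td}{\mathsf{td}}
\newcommand{\cur}{\mathsf{cur}}
\newcommand{\B}{\mathcal{B}}

\title{Cyber-Physical Security Protocols over Several Channels:
The Exact Price of One Timed Intruder per Participant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nigam, Talcott and Urquiza proved that one Timed Intruder per participant
suffices to verify Cyber-Physical Security Protocols over a single transmission
channel, and they left the case of several channels open. We consider $c$
channels of different speeds over a common metric, where faster channels accept
only shorter messages and ciphertexts cannot be fragmented. For $c\ge2$, no
finite number of intruders suffices for all protocols, even with two
participants. However, one intruder per participant reproduces every attack if
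the intruders' links are made $\alpha$ times faster, for an explicit
$\alpha\le 2c-1$ that depends only on the channel speeds. This factor is
optimal. For every smaller factor there are $\gamma>0$ and arbitrarily large
networks of $n$ participants in which $n^{1+\gamma}$ intruders miss an attack,
wherever they are placed. For two participants, $c\ge2$ and a factor
$1+\varepsilon$, the number of intruders needed in the worst case over channel
speeds is exactly $1+\lceil(2c-2)/\varepsilon\rceil$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Symbolic protocol verification depends on theorems that limit the adversaries a
tool must examine. For classical protocols, one Dolev-Yao intruder can do
whatever a coalition can. For Cyber-Physical Security Protocols (CPSP), such as
distance bounding, this is false, because intruders have positions and messages
take time to reach them. Nigam, Talcott and Urquiza~\cite{ntu} found the
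replacement: $n$ Timed Intruders, one at the position of each of the $n$
participants, reproduce every attack. Their model has one transmission channel,
and they pose the treatment of several channels as future
work~\cite[Sect.~2.2]{ntu}.

Extra channels change nothing if every message may use the fastest one. But a
fast channel is often narrow, as with a microwave link that runs beside an
optical fibre. It then matters where a message is decrypted, since decryption
makes it shorter and therefore faster. Let $p$ and $q$ be at distance $4$.
Suppose that a key covers a unit of distance in time $1$, and a ciphertext in
time $3$. At time $0$ the participants send
\[
\begin{array}{l}
q\longrightarrow p:\ \enc(k,k')\\
p\longrightarrow q:\ k'.
\end{array}
\]
An intruder located between them, at distance $1$ from $q$, has both messages at
time $3$ and delivers $k$ to $p$ at time $6$. An intruder at $p$ must wait until
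time $12$ for the ciphertext. An intruder at $q$ can deliver $k$ to $p$ only at
time $8$. So if $k$ must not reach $p$ by time $6$, one intruder per participant
misses an attack.

This paper answers the question: \emph{How much of the bound of one intruder per
participant survives when there are several channels?} We consider $c$ channels
over a common metric. Channel $j$ takes time $w_j$ per unit of distance, where
$w_1<\dots<w_c$, and faster channels have smaller payload limits. Messages are
symbolic terms, so a ciphertext travels in one piece. A tool can compensate for
having few intruders by giving them a \emph{speed-up} $\sigma$, that is, by
dividing their transmission times by $\sigma$. A larger speed-up admits more
spurious attacks, so one wants the least that misses no real attack. We show
that it is
\begin{equation}\label{eq:alpha}
\alpha=1+2\sum_{j=2}^{c}\frac{w_j-w_{j-1}}{w_j+w_1}.
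\end{equation}
With speed-up $\alpha$, one intruder per participant is complete for every
protocol and every metric (Theorem~\ref{thm:alpha}). For $c=1$ this is the
theorem of~\cite{ntu} for metric topologies. Our main lower bound shows that
neither better positions nor any linear number of intruders can improve
$\alpha$. If $1\le\sigma<\alpha$, there are $\gamma>0$ and graph metrics on $n$
participants for which $n^{1+\gamma}$ intruders with speed-up $\sigma$ miss an
attack, even if they are placed with knowledge of the protocol
(Theorem~\ref{thm:many}).

We also determine the trade-off between number and speed for two participants
and $c\ge2$. Without speed-up, no finite number of intruders is complete. With
speed-up $1+\varepsilon$, exactly $1+\lceil(2c-2)/\varepsilon\rceil$ are needed
in the worst case over channel speeds (Theorems~\ref{thm:segment}
and~\ref{thm:two}). The protocols in our lower bounds are built for the purpose.
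They use only tuples, symmetric encryption, fixed sending times and deadlines.

Section~\ref{sec:language} adds channels to the language of~\cite{ntu}, and
Section~\ref{sec:intruder} describes the intruders.
Section~\ref{sec:completeness} states the completeness problem and proves the
upper and lower bounds. Section~\ref{sec:examples} gives examples, and
Section~\ref{sec:related} discusses related and future work.

\section{A Specification Language with Several Channels}\label{sec:language}

We recall what we need from~\cite{ntu}. The new feature is that the travel time
of a message depends on its size.

\subsection{Syntax}

\paragraph{Message Expressions.}
Atoms are text constants, names, nonces and keys. Messages are built from atoms
by tuples $\{m_1,\dots,m_r\}$ and encryptions $\enc(m,k)$, and $\{m\}$ is
identified with $m$. The key $k^{-1}$ opens $\enc(m,k)$, and $k^{-1}=k$ for a
symmetric key. The \emph{size} $|m|$ is the number of occurrences of atoms in
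$m$. For instance, $|\enc(k,k')|=2$.

\paragraph{Timed Protocols.}
A role is built from sends $+m$, receives $-m$, creation of fresh values and
conditionals. A command may have a time constraint, written after $\#$, in which
$\cur$ is the time of its execution. Thus $(-k\ \#\ \cur\le6)$ accepts $k$ until
time $6$. Our upper bounds do not depend on the form of these constraints.

\subsection{Timed Strand Spaces and Bundles}

\paragraph{Network Topology.}
The agents are the participants and the intruders. They occupy points of a
metric space with distance $d$, and several may share a point. We write $P$ for
the finite set of positions of the participants.

\begin{definition}
A \emph{Channel System} consists of reals $0<w_1<\dots<w_c$ and payload limits
$1\le s_1<\dots<s_{c-1}<s_c=\infty$, the finite ones being integers. The
\emph{class} of a message $m$ is the least $j$ with $|m|\le s_j$. A message of
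class $j$ travels from agent $A$ to agent $B$ in time
$\td(A,B,m)=w_j\,d(A,B)$.
\end{definition}

We fix a Channel System, define $\alpha$ by~\eqref{eq:alpha}, and put
$w_0=s_0=0$.

\begin{definition}
A \emph{Timed Bundle} is a finite acyclic graph whose nodes are the commands of
initial parts of ground roles, called strands, each run by an agent. Edges
$\Rightarrow$ join consecutive commands of a strand. Every receive $-m$ has
exactly one incoming edge $\rightarrow$, from a send $+m$. Conditionals take the
branch given by their test, and a node mentioning a fresh value is reachable
from the node creating it.

Each node $\nu$ has a timestamp variable, and the bundle must have a
\emph{model}. This is an assignment to the time variables, with timestamps
$t(\nu)\ge0$, which satisfies the constraints of the commands and the following:
\begin{enumerate}
\item $t(\nu')\ge t(\nu)$ if $\nu\Rightarrow\nu'$;
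\item $t(\nu')\ge t(\nu)+\td(A,B,m)$ if $\nu\rightarrow\nu'$ transmits $m$ from
$A$ to $B$.
\end{enumerate}
\end{definition}

As usual in strand spaces~\cite{strands}, a send may have any number of outgoing
edges.

\section{Timed Intruder Model}\label{sec:intruder}

The intruders share a set $K_P$ of initially known keys. Other keys are
\emph{secret}. Intruder strands are those of~\cite{ntu}.

\begin{definition}
An intruder strand is run by a single intruder and has one of these forms:
\begin{itemize}
\item Text and Key: $+\mathsf t$ for a text constant $\mathsf t$, and $+k$ for
$k\in K_P$;
\item Flushing and Forward: $-m$, and $-m\Rightarrow+m$;
\item Concatenation: receive two tuples, then send their concatenation;
\item Decomposing: receive a tuple, then send a prefix and the remaining suffix;
\item Encryption: $-k\Rightarrow-m\Rightarrow+\enc(m,k)$;
\item Decryption: $-k^{-1}\Rightarrow-\enc(m,k)\Rightarrow+m$.
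\end{itemize}
\end{definition}

As in~\cite{ntu}, these operations may take zero time, and participant strands
share no time variables with intruder strands.

\begin{definition}
A \emph{placement} is a metric space containing $P$ isometrically, together with
finitely many intruders at points of that space. A bundle \emph{with speed-up}
$\sigma\ge1$ is defined as above, except that $\td$ is divided by $\sigma$ on
every edge with an intruder at one or both ends.
\end{definition}

A message \emph{carries} a key $k$ if $k$ occurs in it other than as an
encryption key. The following is a standard argument on
bundles~\cite{tests,strands}.

\begin{lemma}\label{lem:trace}
Let $\nu$ be a receive whose message carries a secret key $k$. There is a path
from a participant's send to $\nu$, with only intruder nodes in between, along
whose $\rightarrow$ edges one carried occurrence of $k$ is passed on. If this
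occurrence lies inside a ciphertext, it stays there until the path goes through
a Decryption strand applied to that ciphertext.
\end{lemma}

\begin{proof}
Follow the occurrence backwards. A receive has a sender with the same message.
Text and Key strands do not carry $k$. In every other intruder strand, a carried
occurrence in an output comes from a carried occurrence in an input, and only
Decryption removes an enclosing ciphertext. Since the bundle is finite and
acyclic, we reach a participant's send.\qed
\end{proof}

\section{Timed Intruder Completeness}\label{sec:completeness}

A participant's send \emph{feeds} a participant's receive if the two are joined
by an edge $\rightarrow$, or by a path through one or more intruder nodes and no
other nodes. Two bundles are \emph{equivalent} if they have the same participant
strands and the same feeding relation. They then have the same restriction to
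the participants in the sense of~\cite{ntu}.

\begin{definition}
A placement is \emph{$\sigma$-complete} for $P$ if the following holds for every
protocol. For every bundle without speed-up over any placement, and every model
of it, there is an equivalent bundle with speed-up $\sigma$ over the given
placement, with a model that agrees on the participants' time variables.
\end{definition}

\paragraph{Timed Intruder Completeness Problem for Several Channels:}
\begin{quote}
Given a Channel System and $P$, for which $N$ and $\sigma$ is there a
$\sigma$-complete placement of $N$ intruders?
\end{quote}

The proof in~\cite{ntu} moves the whole derivation of a message to its receiver.
As the example in Section~\ref{sec:intro} shows, we must choose a location for
each operation separately. We do so by following the derivation backwards from
the receiver. An operation may have two inputs, and its location must suit both.
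This leads to an online problem.

Write $\psi_j(x)=w_jx$. A \emph{walk} in a metric space $X\supseteq P$ is a
sequence $x_0,(j_1,x_1),\dots,(j_m,x_m)$, where $x_0\in P$, the $x_i$ are points
of $X$ and the $j_i$ are classes.

\begin{definition}
Let $X$ and $Z$ be metric spaces containing $P$. A \emph{$\sigma$-tracker} from
$X$ to $Z$ reads a walk and chooses points $z_0,z_1,\ldots\in Z$, where $z_i$
depends only on the walk up to $x_i$. For every walk it must satisfy
\begin{itemize}
\item[] (T1) $z_i=x_i$ whenever $x_i\in P$;
\item[] (T2) $\sum_{i}\psi_{j_i}(d(z_{i-1},z_i))\le
\sigma\sum_{i}\psi_{j_i}(d(x_{i-1},x_i))$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:relocate}
Let $Z\supseteq P$ be finite. If there is a $\sigma$-tracker from every
$X\supseteq P$ to $Z$, then one intruder at each point of $Z$ is a
$\sigma$-complete placement.
\end{lemma}

\begin{proof}
Let $\B$ be a bundle over a placement in $X$, with model $t$. Unfold the
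derivation of each participant's receive $\nu$ into a finite tree. The root is
$\nu$, and its child is its sender. A participant's send is a leaf. The children
of an intruder's send are the senders of the inputs on its strand. A node of
$\B$ may occur many times in these trees.

The path from the root to a vertex $v$ gives a walk, made of the positions of
the agents and the classes of the messages between them. Let $z(v)$ be the last
point chosen by the tracker on this walk, and let $C(v)$ be the left side of
(T2). Put $\theta(v)=t(\nu)-C(v)/\sigma$. By (T2) and the constraints of $\B$
along the path, $\theta(v)\ge t(v)\ge0$.

Keep the participant strands, their times and the direct edges between them.
Discard the intruder strands. For every vertex $v$ that is an intruder's send,
give the intruder at $z(v)$ a copy of that strand up to $v$, with fresh time
variables all set to $\theta(v)$. Connect the copies, the leaves and the root as
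in the tree.

By (T1), the root and the participant leaves are at their true positions. An
edge leaving a copy meets its accelerated constraint with equality. An edge
leaving a participant leaf $v$ meets it because $t(v)\le\theta(v)$. The new
graph maps homomorphically to $\B$, so it is acyclic. Unfolding preserves the
feeding relation and the participant ancestors of every node, and hence the
condition on fresh values. So it is an equivalent bundle.\qed
\end{proof}

\subsection{Completeness Proofs}\label{sec:upper}

\paragraph{A Solution with One Intruder per Participant.}
Take $Z=P$. Define thresholds by
\[
y_0=\frac12,\qquad y_j=y_{j-1}+\frac{w_j-w_{j-1}}{\alpha(w_j+w_1)}
\quad(1\le j\le c).
\]
By~\eqref{eq:alpha}, $y_c=1$. Let $f$ be the continuous function on $[0,1]$ with
$f(0)=0$, slope $\alpha w_1$ on $[0,y_1]$, and slope $\alpha w_j$ on
$[y_{j-1},y_j]$. Then
\begin{equation}\label{eq:f}
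f(y_j)=w_j+\alpha w_1(1-y_j)\qquad(0\le j\le c).
\end{equation}
Indeed, this holds for $j=0$, and the definition of $y_j$ says that both sides
increase by the same amount from $j-1$ to $j$.

Suppose the tracker is at $z\in P$ and reads a step of class $j$ to $x$. Put
$\delta=d(z,x)$, $r=d(x,P)$ and $D=\delta+r$. If $D>0$ and $\delta/D\ge y_j$,
the tracker jumps to a point of $P$ nearest to $x$. Otherwise it stays. Thus it
is more reluctant to move when the message is slow.

\paragraph{Proof.}
If $x\in P$ and $x\ne z$, then $\delta/D=1$ and the tracker jumps to $x$. This
gives (T1).

Let $f_i$ be the affine function that agrees with $f$ on $[y_{i-1},y_i]$. Since
$f$ is convex, $f=\max_i f_i$. Define
\[
F_i(z,x)=f_i(1)\,\delta+f_i(0)\,r,\qquad F(z,x)=\max_{1\le i\le c}F_i(z,x).
\]
For $D>0$ we have $F_i=D f_i(\delta/D)$ and $F=Df(\delta/D)$. Hence $F\ge0$, and
$F=0$ at the start of the walk. Both $\delta$ and $r$ are $1$-Lipschitz in $x$.
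Also $f_i(0)\le0\le f_i(1)$ and $f_i(1)-f_i(0)=\alpha w_i$. So $F_i$ is
$\alpha w_i$-Lipschitz in $x$.

Let $z'$ be the tracker's position after the step. We claim that
\begin{equation}\label{eq:step}
w_j\,d(z,z')+F(z',x)\le\max_{i\le j}F_i(z,x).
\end{equation}
If $D=0$, both sides vanish. Otherwise put $y=\delta/D$. If the tracker stays,
then $y<y_j$, so $f(y)=\max_{i\le j}f_i(y)$ and equality holds. If it jumps,
then $d(z,z')\le D$ and $F(z',x)=2rf(1/2)=\alpha w_1r$. By $y\ge y_j$
and~\eqref{eq:f}, the left side is at most
\[
D\bigl(w_j+\alpha w_1(1-y)\bigr)\le Df(y_j)\le Df_j(y)=F_j(z,x).
\]
This proves the claim.

If the step starts at $x^-$, the Lipschitz bounds show that the right side
of~\eqref{eq:step} is at most $F(z,x^-)+\alpha w_jd(x^-,x)$. Summing over the
steps gives (T2) with $\sigma=\alpha$. Lemma~\ref{lem:relocate} now yields our
first result.

\begin{theorem}\label{thm:alpha}
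For every Channel System and every finite metric space $P$, one intruder at each
participant is an $\alpha$-complete placement.
\end{theorem}

\paragraph{A Solution for Other Delay Laws.}
Lemma~\ref{lem:relocate} does not use the form of $\psi_j$ or the definition of
the classes. Suppose, for this paragraph and the next theorem only, that the
$\psi_j$ are arbitrary nondecreasing subadditive functions with $\psi_j(0)=0$.
An example is a propagation time plus a fixed sending time for each class,
charged whenever the distance is positive.

Keep $Z=P$ and the notation $\delta,r,D$. Let $L_i$ be the total length of the
steps of class $i$ since the last jump, including the current step. On a step of
class $j$, if $2cL_j\ge D$, the tracker jumps to a nearest point of $P$ and
resets all $L_i$ to $0$.

\paragraph{Proof.}
A jump costs at most $\psi_j(D)\le2c\,\psi_j(L_j)$. By subadditivity, this is at
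most $2c$ times the cost of the steps of class $j$ since the last jump. This
gives (T2) with $\sigma=2c$. For (T1) we maintain the invariant
\[
\sum_{i\in J}L_i\ \ge\ \frac{|J|}{2c}D-r
\qquad\text{for all }J\subseteq\{1,\dots,c\}.
\]
It holds initially and after a jump, because then $D=2r$. The right side equals
$(|J|\delta-(2c-|J|)r)/(2c)$, which is $1$-Lipschitz in $x$. So just after a
step of class $j$ is read, the inequality holds for every $J$ containing $j$. If
there is no jump, then $L_j<D/(2c)$, and subtraction gives it for the other
sets. Finally, if $x\in P$, then $r=0$ and the inequality for $J=\{j\}$ forces a
jump to $x$. We obtain the following.

\begin{theorem}\label{thm:laws}
Suppose messages fall into $c$ classes, and class $j$ takes time
$\psi_j(d(A,B))$ from $A$ to $B$, where $\psi_j$ is nondecreasing and
subadditive and $\psi_j(0)=0$. Then one intruder at each participant is a
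$2c$-complete placement.
\end{theorem}

\paragraph{A Solution for Two Participants.}
Return to Channel Systems. Let $P=\{p,q\}$, scaled so that $d(p,q)=1$. For an
integer $K\ge1$, let $Z$ consist of $K+1$ equally spaced points on a unit
segment from $p$ to $q$, numbered $0,\dots,K$. For $x\in X$ put
\[
\xi(x)=(K+2c-2)\min\{1,d(p,x)\}-(c-1).
\]
When the tracker is at point number $z$, its \emph{lag} $\Lambda$ is $\xi-z$ if
$\xi>z$ and $z<K$. It is $z-\xi$ if $\xi<z$ and $z>0$, and it is $0$ otherwise.
On a step of class $j$, the tracker repeatedly moves $z$ by one towards $\xi$,
as long as $\Lambda\ge j$.

\paragraph{Proof.}
At $q$ we have $\xi=K+c-1$, so the lag is at least $c$ until $z=K$. The case of
$p$ is symmetric. This gives (T1).

Let $\Phi_j(\Lambda)=\int_0^\Lambda w_{\min\{\lceil s\rceil,j\}}\,ds$ and
$\Phi=\Phi_c$. The function $\Phi_j$ is $w_j$-Lipschitz, is at most $\Phi$, and
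equals $\Phi$ on $[0,j]$. Each move during a step of class $j$ starts with lag
at least $j$ and lowers the lag by at least $1$. So it lowers $\Phi_j$ by at
least $w_j$. Suppose the step changes $\xi$ by $\Delta\xi$ and causes $m$ moves,
and that the lags before and after are $\Lambda^-$ and $\Lambda^+<j$. For fixed
$z$ the lag is $1$-Lipschitz in $\xi$, so
\[
mw_j+\Phi(\Lambda^+)\le\Phi(\Lambda^-)+w_j|\Delta\xi|.
\]
The initial lag is $0$, a move has length $1/K$, and $\xi$ is
$(K+2c-2)$-Lipschitz. Summing gives (T2) with $\sigma=(K+2c-2)/K$.

\begin{theorem}\label{thm:segment}
For two participants, any Channel System with $c$ channels and any integer
$K\ge1$, there is a $\bigl(1+(2c-2)/K\bigr)$-complete placement of $K+1$
intruders.
\end{theorem}

\subsection{Incompleteness Proofs}\label{sec:lower}

Let $c\ge2$, so that $\alpha>1$. The protocols below are finite sets of ground
roles. An \emph{attack} is a bundle containing all their receives, each of which
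accepts a secret key until a deadline.

\paragraph{A Protocol that Requires an Intruder in a Given Interval.}
Let $d(p,q)=1$ and $0\le a<b\le1$. Put
\[
h=b-a,\qquad\beta=1+h(\alpha-1).
\]
For $1\le\sigma<\beta$ we define a protocol $\Pi(a,b,\sigma)$. Put
$\rho=\beta/\sigma>1$ and fix an integer $\ell>(\alpha-1)/(\rho-1)$. In this
construction and the proofs of the next two lemmas, \emph{times are written in
units of $1/\beta$}.

Take a distinct secret symmetric key $k_u$ for every string $u$ over
$\{1,\dots,c-1\}$ of length at most $\ell$, including the empty string
$\emptyset$. The \emph{owner} of $u$ is $q$ if $u$ has even length, and $p$
otherwise. Let $g_u=1-a$ if the owner is $q$, and $g_u=b$ if it is $p$. Define
$\tau_\emptyset=T$ and $\tau_{uj}=\tau_u-hw_j$, where $T$ is large enough to
make all times below nonnegative. For $|u|<\ell$ define nested ciphertexts
\[
M_{u,1}=k_u,\qquad
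M_{u,j+1}=\enc(\{M_{u,j},\mathsf t,\dots,\mathsf t\},k_{uj})\quad(1\le j<c),
\]
with $s_j-s_{j-1}-1$ copies of a text constant $\mathsf t$. Then $M_{u,j}$ has
size $s_{j-1}+1$ and class $j$. Each role has a single command:
\begin{itemize}
\item for $|u|<\ell$, the owner runs $(+M_{u,c}\ \#\ \cur=\tau_u-w_cg_u)$;
\item for $|u|=\ell$, the owner runs
$(+k_u\ \#\ \cur=\tau_u-w_1(g_u+\beta-1))$;
\item $p$ runs $(-k_\emptyset\ \#\ \cur\le T+w_1a)$.
\end{itemize}
So the keys that open a ciphertext always come from the opposite side. The
attack removes the layers on the way, at the thresholds of
Section~\ref{sec:upper}.

\begin{lemma}\label{lem:attack}
$\Pi(a,b,\sigma)$ has an attack without speed-up by $2c-2$ intruders on a unit
segment from $p$ to $q$.
\end{lemma}

\begin{proof}
For $y\in[0,1]$, let $[y]$ be the point at distance $(a+\alpha hy)/\beta$ from
$p$. Its distance from $q$ is $(1-b+\alpha h(1-y))/\beta$. Exchanging $p$ and
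$q$ therefore amounts to replacing $(a,b,y)$ by $(1-b,1-a,1-y)$. A message of
class $j$ takes time $\alpha hw_j|y-y'|$ from $[y]$ to $[y']$. Put intruders at
$[y_j]$ and $[1-y_j]$ for $1\le j<c$.

We show by downward induction on $|u|$ that $k_u$ is available at time
$\tau_u-hf(y_1)$, at $[y_1]$ if the owner is $q$ and at $[1-y_1]$ if it is $p$.
By symmetry, let the owner be $q$. If $|u|=\ell$, the key reaches $[y_1]$ at
time
\[
\tau_u-w_1(\beta-a)+w_1(\beta-a-\alpha hy_1)=\tau_u-hf(y_1).
\]

Let $|u|<\ell$. Since $f(1)=w_c$, the message $M_{u,c}$ reaches $[y_{c-1}]$ at
time
\[
\tau_u-w_c(1-a)+w_c\bigl(1-b+\alpha h(1-y_{c-1})\bigr)=\tau_u-hf(y_{c-1}).
\]
By induction and~\eqref{eq:f}, the key $k_{uj}$, sent from $[1-y_1]$, reaches
$[y_j]$ at time
\[
\tau_u-hw_j-\alpha hw_1y_1+\alpha hw_1(y_j-1+y_1)=\tau_u-hf(y_j).
\]
If $M_{u,j+1}$ reaches $[y_j]$ at this same time, the intruder there decrypts it
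and removes the padding. For $j\ge2$, the result $M_{u,j}$ travels to
$[y_{j-1}]$ in time $h(f(y_j)-f(y_{j-1}))$, and so arrives together with its own
key. Taking $j=c-1,\dots,1$ completes the induction.

Finally, $k_\emptyset$ travels from $[y_1]$ to $p$ in time $w_1a+hf(y_1)$ and
meets the deadline.\qed
\end{proof}

The next lemma is stated for a coordinate $\pi$, so that it applies to intruders
in any metric space.

\begin{lemma}\label{lem:gap}
Consider a bundle, with any speed-up and a fixed model, that contains the
receive $\nu^*$ of $\Pi(a,b,\sigma)$. It may contain other participant strands
that do not mention the keys $k_u$. Let $\pi$ map $p$, $q$ and the intruders to
$[0,1]$, with $\pi(p)=0$ and $\pi(q)=1$. Suppose that every transmission of
class $j$ between two such agents $A,B$ takes global time at least
$w_j|\pi(A)-\pi(B)|/\sigma$. Then some intruder $A$ with $a<\pi(A)<b$ has a node
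on a path from a send of $\Pi(a,b,\sigma)$ to $\nu^*$.
\end{lemma}

\begin{proof}
Suppose not. In our units, a transmission of class $j$ takes at least
$\rho w_j|\pi(A)-\pi(B)|$. Put
\[
\eta=(\rho-1)hw_1,\qquad e_i=\min\{\eta,\ i\eta-w_1(\beta-1)\}.
\]
Then $e_{i+1}=\min\{\eta,e_i+\eta\}$, and $e_\ell>0$ by the choice of $\ell$.

Write $\pi(\nu)$ for the coordinate of the agent running a node $\nu$. The
\emph{depth of $\nu$ for $u$} is $a-\pi(\nu)$ if $q$ owns $u$, and $\pi(\nu)-b$
if $p$ does. Let $\nu$ be $\nu^*$ or an intruder's receive from which $\nu^*$ is
reachable. We claim that if $\nu$ carries $k_u$ and has depth $x\ge0$ for $u$,
then
\begin{equation}\label{eq:late}
t(\nu)\ge\tau_u+e_{\ell-|u|}+w_1x.
\end{equation}
For $\nu^*$ this gives $t(\nu^*)>T+w_1a$, a contradiction.

We use downward induction on $|u|$, and by symmetry we let $q$ be the owner.
Only one participant's send carries $k_u$. Take the path from this send to $\nu$
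given by Lemma~\ref{lem:trace}. If $|u|=\ell$, then
\[
t(\nu)\ge\tau_u-w_1(\beta-a)+w_1(1-a+x)=\tau_u+e_0+w_1x.
\]

Let $|u|<\ell$. Call the first edge of the path that ends at a coordinate
$\pi'\le a$ the \emph{crossing}. By our supposition, all earlier nodes of the
path have coordinate at least $b$. Let $j$ be the largest index such that the
traced occurrence of $k_u$ remains inside its original $M_{u,j}$ up to and
including the crossing. All messages transmitted on this part of the path have
class at least $j$. Let $t'$ be the time at which the crossing ends.

If $j=c$, then since $1-a\ge h$,
\[
t'\ge\tau_u-w_c(1-a)+\rho w_c(1-\pi')\ge\tau_u+\eta+w_1(a-\pi').
\]

If $j<c$, the path goes through a Decryption strand for $M_{u,j+1}$ before the
crossing. This strand receives $k_{uj}$ at a coordinate at least $b$, which has
nonnegative depth for $uj$. By induction, it does so no earlier than
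$\tau_u-hw_j+e_{\ell-|u|-1}$. The crossing then takes at least
$\rho w_j(b-\pi')$. Hence
\[
t'\ge\tau_u+e_{\ell-|u|-1}+\eta+w_1(a-\pi').
\]

In both cases $t'\ge\tau_u+e_{\ell-|u|}+w_1(a-\pi')$. The rest of the path takes
at least $w_1|\pi'-\pi(\nu)|$, which gives~\eqref{eq:late}.\qed
\end{proof}

With $(a,b)=(0,1)$ we have $\beta=\alpha$. The two lemmas then show that the
placement of Theorem~\ref{thm:alpha} is not $\sigma$-complete for any
$\sigma<\alpha$, even with two participants. We now rule out all other
placements of comparable size.

\paragraph{A Network that Requires Superlinearly Many Intruders.}
Fix $1\le\sigma<\alpha$ and $\lambda$ with $\sigma/\alpha<\lambda<1$. Let
$\Pi=\Pi(0,1,\sigma/\lambda)$, and let $\Delta$ be the global time from its
earliest send to its deadline. Put
\[
R=\lceil\sigma\Delta/w_1\rceil,\qquad R_1=2R+1,\qquad
R_2=R_1+\frac{6R+2}{1-\lambda}.
\]

We use a theorem of Erd\H{o}s~\cite{erdos}: for every $g$ there is $\gamma>0$
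such that, for all large $n$, some graph on $n$ vertices has more than
$n^{1+\gamma}$ edges and no cycle of length at most $g$. Take such a graph $G$
for $g=\lceil4R_2\rceil$, and make it connected by adding bridges. The
participants are its vertices, with the shortest-path metric. Orient the edges
arbitrarily, and run a copy of $\Pi$ with its own keys on each edge.

\paragraph{Proof.}
View each edge as a unit segment. Lemma~\ref{lem:attack} gives an attack on all
the copies without speed-up.

Now consider an attack with speed-up $\sigma$ over any placement. Its intruders
need not lie on the segments. For a point $x$ of the placement, a vertex $v$ and
an edge $e=pq$, define
\[
\varphi_x(v)=\min_{o\in P}\bigl(d(x,o)-\lambda d(o,v)\bigr),\qquad
\pi_e(x)=\frac12+\frac{\varphi_x(q)-\varphi_x(p)}{2\lambda}.
\]
The function $\varphi_x(v)$ is $\lambda$-Lipschitz in $v$ and $1$-Lipschitz in
$x$. So $\pi_e$ takes values in $[0,1]$ and is $(1/\lambda)$-Lipschitz. Also
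$\varphi_p(p)=0$ and $\varphi_p(q)=-\lambda$, so $\pi_e(p)=0$, and likewise
$\pi_e(q)=1$. Lemma~\ref{lem:gap} therefore applies, with $\sigma/\lambda$ in
place of $\sigma$. It gives an intruder, at a point $x$, with $0<\pi_e(x)<1$,
from which a path reaches $p$ within time $\Delta$. Hence
\[
d(x,p)\le R\qquad\text{and}\qquad|\varphi_x(p)-\varphi_x(q)|<\lambda.
\]
Say that $x$ \emph{serves} $e$ if these two inequalities hold. It remains to
show that no point serves two edges.

Suppose $x$ serves $e=pq$ and $e'\ne e$. Let $B_1$ and $B_2$ be the balls in $G$
around $p$ of radii $R_1$ and $R_2$. Both edges lie in $B_1$. As $G$ has no
short cycles, $B_2$ induces a tree whose distances agree with those of $G$, and
$B_1$ is a subtree. For $v\in B_1$ we have $d(x,v)\le3R+1$. Any $o$ attaining
the minimum in $\varphi_x(v)$ satisfies
\[
(1-\lambda)d(o,v)-d(x,v)\le\varphi_x(v)\le d(x,v),
\]
so $o\in B_2$.

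Take a path $v_0,\dots,v_m$ in $B_1$ whose first and last edges are $e$ and
$e'$. For each $o\in B_2$, the distance $d(o,v_i)$ is a constant plus $|i-i_o|$,
for some index $i_o$. Taking the minimum over $o$ gives constants $C,C'$ with
\[
\varphi_x(v_i)=\min\{C+\lambda i,\ C'-\lambda i\}.
\]
Consecutive values of this sequence differ by less than $\lambda$ at most once,
a contradiction. So the attack uses at least as many intruders as $G$ has edges,
and we have proved our main lower bound.

\begin{theorem}\label{thm:many}
Fix a Channel System with $c\ge2$, and let $1\le\sigma<\alpha$. There is
$\gamma>0$ such that, for all large $n$, there are a graph metric on $n$
participants and a protocol with the following properties. The protocol has an
attack without speed-up. It has no attack with speed-up $\sigma$ over any
placement of at most $n^{1+\gamma}$ intruders.
\end{theorem}

\paragraph{A Protocol for Two Participants that Defeats $N$ Intruders.}
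Let $d(p,q)=1$, $N\ge1$ and $\sigma\ge1$, and suppose that
$(N-1)(\sigma-1)<\alpha-1$. Give each participant the role
\[
(+\{k,k\}\ \#\ \cur=0),\ (-k\ \#\ \cur\le0),
\]
with its own secret key $k$. If $N\ge2$, choose $h$ with
\[
\frac{\sigma-1}{\alpha-1}<h<\frac1{N-1}.
\]
Then $\sigma<1+h(\alpha-1)$. Add a copy of $\Pi(a,a+h,\sigma)$, with its own
keys, for each of the finitely many multiples $a$ of $1/(N-1)-h$ in $[0,1-h]$.

\paragraph{Proof.}
Intruders at $p$ and $q$ complete the first two roles by Decomposing.
Lemma~\ref{lem:attack} supplies intruders on the segment for the others. So
there is an attack without speed-up.

In any attack, each of the first two roles receives its key from an intruder. By
Lemma~\ref{lem:trace}, the key goes to that intruder and returns in time $0$. So
there are intruders at both $p$ and $q$, which settles the case $N=1$. For
$N\ge2$, put $\pi(x)=\min\{1,d(p,x)\}$. At most $N$ coordinates, among them $0$
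and $1$, leave an open interval of length $1/(N-1)$ in $[0,1]$ empty. It
contains one of our intervals $(a,a+h)$. With speed-up $\sigma$, this
contradicts Lemma~\ref{lem:gap}.

Finally, let $\varepsilon>0$ and $N=\lceil(2c-2)/\varepsilon\rceil$. By
Theorem~\ref{thm:segment}, $N+1$ intruders suffice with speed-up
$1+\varepsilon$. For $w_j=W^{j-1}$ and $W\to\infty$, the value $\alpha-1$ tends
to $2c-2>(N-1)\varepsilon$. So $N$ intruders do not suffice when $W$ is large.

\begin{theorem}\label{thm:two}
Consider two participants at positive distance, and let $c\ge2$.
\begin{enumerate}
\item Fix a Channel System, $N\ge1$ and $\sigma\ge1$ with
$(N-1)(\sigma-1)<\alpha-1$. Some protocol has an attack without speed-up, but no
attack by $N$ intruders with speed-up $\sigma$, wherever they are placed. In
particular, no placement is $1$-complete.
\item Let $\varepsilon>0$. The least $N$ such that every Channel System with $c$
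channels has a $(1+\varepsilon)$-complete placement of $N$ intruders is
$1+\lceil(2c-2)/\varepsilon\rceil$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

Table~\ref{tab:alpha} evaluates~\eqref{eq:alpha} in several cases. Its last row,
together with Theorem~\ref{thm:many}, shows that the constant $2c$ of
Theorem~\ref{thm:laws} cannot be lowered below $2c-1$. Comparing the sum
in~\eqref{eq:alpha} with an integral gives
$\alpha\le1+2\ln\frac{w_c+w_1}{2w_1}$, however many channels there are.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Scenario & $w_1,\dots,w_c$ & $\alpha$\\
\midrule
One channel & $1$ & $1$\\
Microwave and fibre (approximately) & $2,3$ & $7/5$\\
Any two channels & $1,W$ & $(3W-1)/(W+1)$\\
Delay proportional to size, up to size $c$ & $1,2,\dots,c$ &
$2\sum_{i=2}^{c+1}1/i$\\
Widely separated speeds & $1,W,\dots,W^{c-1}$ & $\to2c-1$ as $W\to\infty$\\
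\bottomrule
\end{tabular}
\medskip
\caption{The least speed-up that makes one intruder per participant complete.}
\label{tab:alpha}
\end{table}

\paragraph{A Chain of Keys.}
Take the setting of Section~\ref{sec:intro}, where $\alpha=2$. After rescaling,
the protocol $\Pi(0,1,\sigma)$ has keys $k_0,\dots,k_\ell$, owned alternately by
$q$ and $p$. The key $k_\ell$ is sent at time $0$, the ciphertext
$\enc(k_i,k_{i+1})$ is sent at time $2(\ell-i-1)$, and $p$ accepts $k_0$ until
time $2\ell+4$. Two intruders on the segment, at distance $1$ from $p$ and from
$q$, pass the keys back and forth and meet the deadline.

Intruders at $p$ and $q$ can send only keys across, which requires
$4(\ell+1)/\sigma\le2\ell+4$. Or they can send the $i$-th ciphertext across and
then $i$ keys, which requires $(12+4i)/\sigma\le6+2i$, that is, $\sigma\ge2$.
The required speed-up thus tends to $2$ as $\ell$ grows. The case $\ell=1$ is
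our opening example.

\paragraph{Store-and-Forward Networks.}
Suppose $d$ is proportional to the number of hops and each hop takes time
proportional to the size of the message. An idealization is
$\td(A,B,m)=|m|\,d(A,B)$, with no bound on $|m|$. Here no constant speed-up
makes one intruder per participant complete. To see this, use the Channel System
$s_j=j$ for $j<c$ and $w_j=j$ for $j\le c$. The attack of
Lemma~\ref{lem:attack} uses only messages of size at most $c$, so it remains
valid. Lemma~\ref{lem:gap} still applies, since longer messages are only slower.
The resulting $\alpha$ grows like $2\ln c$.

\paragraph{Channels with Unrelated Metrics.}
It is anticipated in~\cite{ntu} that several channels would need further axioms.
A triangle inequality for each channel is indeed too weak to give a speed-up
bounded in terms of $c$, even if one channel is always at least as fast as the
other. Let $L\ge2$ be an integer and take four points $p,x,x',q$ on a path. Its
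edges take times $1,1/L,1$ for atoms and $1,L,1$ for longer messages. Use a
chain of keys $k_0,\dots,k_L$ as above, with all messages sent at time $0$ and
deadline $4$.

Intruders at $x$ and $x'$ obtain $k_i$ at time $1+(L-i)/L$ and meet the
deadline. Now put intruders only at $p$ and $q$, with speed-up $\sigma$. By
Lemma~\ref{lem:trace}, for $i<L$ the key $k_i$ first crosses either inside its
ciphertext or after $k_{i+1}$ has crossed. By downward induction, it arrives no
earlier than $(L-i)/\sigma$. So an attack needs $\sigma\ge L/4$, although there
are only two channels.

\section{Related and Future Work}\label{sec:related}

The closest work is that of Nigam, Talcott and Urquiza~\cite{ntu}. Timed
Bundles, the intruder strands, the completeness problem and the placement of one
intruder at each participant are theirs. Our lower bounds do not contradict
their theorem, which assumes one channel. They show how far it extends beyond
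that assumption. Unlike~\cite{ntu}, we assume that distances are symmetric.

Debant, Delaune and Wiedling~\cite{ddw} reduce the verification of mafia fraud
and distance hijacking to fixed topologies with at most four agents. Mauw et
al.~\cite{mauw} characterize secure distance bounding by the order of events.
Aparicio-S\'anchez et al.~\cite{time} analyze timed protocols in Maude-NPA with
symbolic distances. In these models, travel time depends on the agents and not
on the message. The same holds for the attack of Chandran et
al.~\cite{position} on position verification, which uses one colluder per
verifier.

Basin et al.~\cite{basin} allow agents to have several transmitters and
receivers with different transmission times. Cheval and Cortier~\cite{cheval}
relate computation time to message length in order to verify equivalences.
Neither work bounds the number of intruders. We know of no earlier upper or
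lower bound on this number when travel time depends on the message.

Several of our tools come from elsewhere. The trackers are analyzed by the
potential method for online algorithms~\cite{st}. The value $2c-1$ recalls the
optimal ratio for metrical task systems with $c$ states~\cite{bls}, although $c$
counts speeds here and we do not use that result. Moving auxiliary points onto
terminals is the subject of $0$-extension~\cite{ckr} and Steiner point
removal~\cite{kkn}. Our problem differs in that an operation may be copied to
several terminals, and $\alpha$ does not depend on the number of terminals. The
use of dense graphs without short cycles follows the lower bounds for
spanners~\cite{ps}.

Three questions remain open. We do not know whether $2c$ can be replaced by
$2c-1$ in Theorem~\ref{thm:laws}. We have not determined the best exponent in
Theorem~\ref{thm:many}. Finally, the networks in that theorem are not Euclidean,
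and it would be useful to know how many intruders are needed below speed-up
$\alpha$ for $n$ participants in the plane.

\end{document}
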